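\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumerate}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\newcommand{\mM}{\mathcal{M}}
\newcommand{\mN}{\mathcal{N}}
\newcommand{\mX}{\mathcal{X}}
\newcommand{\mbR}{\mathbb{R}}
\newcommand{\sd}{\mathsf{d}}
\newcommand{\one}{\mathbf{1}}

\title{A short proof that nudging can raise the Bayesian evidence\\ of a state-space model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Nudging corrects the dynamics of a state-space model by moving each predicted state to a point of higher likelihood. Gonz\'alez, Akyildiz, Crisan and M\'iguez proved that, for suitable positive step sizes, the marginal likelihood of the nudged model is at least that of the original one. Their proof propagates total variation estimates through the filtering recursion. We give a proof, under the same hypotheses, that needs no such estimates. A nudge at the final time alone gives a strict gain, and the gain survives small nudges at the other times because the marginal likelihood is continuous in each step size separately. The same argument improves all the incremental likelihoods at once and, for gradient nudging, covers degenerate and deterministic dynamics.
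\end{abstract}

\section{Introduction}\label{sIntro}

\subsection{State space models}

A state-space model (SSM) describes a hidden Markov chain $\{X_t\}_{t\ge0}$ that is seen only through noisy measurements $\{Y_t\}_{t\ge1}$. Once the measurements have been recorded, the model comes down to an initial law $\pi_0$, transition kernels $K_t$ and likelihood functions $g_t$. These determine the Bayesian filter, which is the law of $X_t$ given the data up to time $t$. They also determine the probability density of the data, known as the marginal likelihood or Bayesian evidence, which is a standard score for comparing models \cite{CMR05,DM04}.

\subsection{Model misspecification}

A filter built on an inaccurate model may lose track of the state. Remedies include parameter estimation \cite{ADH10}, robust update rules \cite{BADJ20} and \emph{nudging}, a data assimilation technique that pulls the simulated state towards the measurements \cite{RC15}. Akyildiz and M\'iguez \cite{AM20} studied nudging as a likelihood-increasing move inside a particle filter, and interpreted it as a data-dependent change of the kernels.

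Gonz\'alez, Akyildiz, Crisan and M\'iguez \cite{GACM25} analysed the model that results from this change. Their main result, \cite[Theorem 3.1]{GACM25}, states that positive step sizes can always be found for which the evidence does not decrease. The difficulty is that a nudge which helps to explain the current observation may make later ones less likely. To control this effect they pass to an auxiliary model, bound the total variation error created by each weighting, normalisation and prediction step, and close an induction on error tolerances. The argument takes nine auxiliary statements \cite[Appendices A and B]{GACM25}. It is the only earlier proof that we know.

Later work has addressed the distance between the filters of two different models. Bounds under misspecified kernels and random observations are obtained in \cite{GACM26}. Del Moral and Gerber \cite{DG26} develop a perturbation theory for Feynman--Kac models, which gives time-uniform bounds for a class of nudged filters. Here we show that the comparison of the evidences does not require a comparison of the filters.

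\subsection{Contributions}

We treat the evidence as a function of the step sizes and vary one of them at a time. The outcome is as follows.
\begin{itemize}
\item We prove \cite[Theorem 3.1]{GACM25} in full generality, with a strict inequality and with the last step size chosen freely. The proof consists of one identity and one application of the dominated convergence theorem.
\item We show that the same reasoning increases every incremental likelihood, a property that the original proof also delivers.
\item We weaken the continuity assumption on the kernels. For gradient nudging the Feller property is enough.
\item We give a linear-Gaussian model in which every sufficiently small \emph{constant} step size lowers the evidence. Hence the step sizes cannot simply be taken small and equal.
\end{itemize}
The identity that we use is the classical forward--backward decomposition of the likelihood \cite{BPSW70,CMR05,DM04}. Selecting the step sizes backwards in time, and using dominated convergence for a single nudge, are ideas already present in \cite[Appendix B]{GACM25}. What we add is the observation that separate continuity of the evidence, together with a strict gain at the final time, replaces the whole error analysis.

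\subsection{Outline of the paper}

Notation is fixed in Section \ref{ssNotation}, and Section \ref{sBackground} recalls the filter and the evidence. The results are stated in Section \ref{sNudging} and reviewed in Section \ref{sConclusions}. Appendix \ref{AppMain} gives the complete proof of the main theorem. Appendices \ref{AppRef} and \ref{AppEx} concern only the refinements and the example.

\subsection{Summary of notation}\label{ssNotation}

\begin{itemize}
\item The state space is $\mX\subseteq\mbR^{d_x}$, with its Borel $\sigma$-algebra. We write $B(\mX)$ for the bounded measurable real functions on $\mX$, $C_b(\mX)$ for the continuous ones among them, $\|\cdot\|_\infty$ for the supremum norm and $\one$ for the constant function $1$.
\item For a finite signed measure $\mu$ we put $\mu(f):=\int f\,\sd\mu$ and $\|\mu\|_{TV}:=|\mu|(\mX)$, so that $|\mu(f)|\le\|f\|_\infty\|\mu\|_{TV}$.
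\item A kernel acts on functions by $Kf(x):=\int f(z)K(x,\sd z)$. An empty product of operators is the identity.
\item The string $\gamma_{1:T}$ stands for $(\gamma_1,\dots,\gamma_T)$, and $\mN(m,s)$ is the Gaussian law with mean $m$ and variance $s$.
\end{itemize}

\section{Background and problem statement}\label{sBackground}

\subsection{State space models and the Bayesian filter}

Fix a horizon $T\ge1$ and data $y_{1:T}$. An SSM is a triple $\mM=(\pi_0,K,g)$, where $\pi_0$ is the law of $X_0$, $K_t$ is the Markov kernel leading from $X_{t-1}$ to $X_t$, and $g_t(x)\ge0$ is the density of $Y_t$ at $y_t$ given $X_t=x$. All likelihoods in this paper belong to $B(\mX)$. The predictive laws $\xi_t$ and the filters $\pi_t$ are given by
\begin{equation}\label{eqFilter}
\xi_t(f)=\pi_{t-1}(K_tf),\qquad \pi_t(f)=\frac{\xi_t(g_tf)}{\xi_t(g_t)},\qquad f\in B(\mX).
\end{equation}
As in \cite{GACM25}, the filter of the original model is taken to be well defined, i.e., its \emph{incremental likelihoods} $\xi_t(g_t)$ are positive.

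\subsection{The Bayesian evidence}

The evidence at time $t$ is $p_t(y_{1:t}|\mM)=\prod_{s=1}^t\xi_s(g_s)$. For the original model we shorten this to $p_t$, with $p_0:=1$. Let $Q_tf:=K_t(g_tf)$. Then \eqref{eqFilter} reads $\pi_{t-1}(Q_tf)=\xi_t(g_t)\pi_t(f)$, and iteration gives
\begin{equation}\label{eqFK}
\pi_0(Q_1\cdots Q_tf)=p_t\,\pi_t(f),\qquad\text{in particular}\qquad p_T(y_{1:T}|\mM)=\pi_0(Q_1\cdots Q_T\one).
\end{equation}
The last expression is the usual integral of $\prod_t g_t(x_t)$ over the paths of the chain. It gives the evidence of any SSM, and it vanishes if the recursion \eqref{eqFilter} meets a zero denominator. A model with positive evidence therefore has a well defined filter.

\subsection{Problem statement}

We wish to alter every kernel $K_1,\dots,K_T$ by a nudge of positive size, leaving $\pi_0$ and $g$ as they are, in such a way that the evidence \eqref{eqFK} goes up.

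\section{Nudging schemes}\label{sNudging}

\subsection{Parametric nudging scheme}

We work with the maps of \cite[Definition 1]{GACM25} and the models of \cite[Assumption 1]{GACM25}.

\begin{definition}\label{defNudge}
Maps $\alpha_t:\mX\times[0,\infty)\to\mX$, $t\ge1$, measurable in the first argument, are called parametric nudging transformations when there are numbers $\Gamma_t>0$ such that, for each $t$:
\begin{enumerate}[i)]
\item for all $x\in\mX$, the path $\gamma\mapsto\alpha_t(x,\gamma)$ is continuous and $\alpha_t(x,0)=x$;
\item $g_t(\alpha_t(x,\gamma))\ge g_t(x)$ for all $x\in\mX$ and $\gamma\in[0,\Gamma_t)$;
\item $\Delta_{g_t}(\gamma):=\int\left[g_t(\alpha_t(x,\gamma))-g_t(x)\right]\xi_t(\sd x)>0$ for all $\gamma\in(0,\Gamma_t)$.
\end{enumerate}
\end{definition}

\begin{assumption}\label{assModel}
For each $t\ge1$:
\begin{enumerate}[i)]
\item $g_t\in C_b(\mX)$;
\item for all $x\in\mX$, $\|K_t(x',\cdot)-K_t(x,\cdot)\|_{TV}\to0$ as $x'\to x$.
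\end{enumerate}
\end{assumption}

Given step sizes $\gamma_{1:T}$, the nudged model $\mM^\alpha=(\pi_0,K^\alpha,g)$ draws a state from $K_t$ and then applies $\alpha_t(\cdot,\gamma_t)$ to it. Its kernels are thus
\begin{equation}\label{eqKernel}
K_t^\alpha f(x'):=\int f(\alpha_t(x,\gamma_t))\,K_t(x',\sd x).
\end{equation}
The following statement contains \cite[Theorem 3.1]{GACM25}, which asserts the non-strict inequality for some positive $\gamma_{1:T}$.

\begin{theorem}\label{thmMain}
Let $\mM$ satisfy Assumption \ref{assModel} and let the maps $\alpha_t$ be as in Definition \ref{defNudge}. For every $\gamma_T\in(0,\Gamma_T)$ there are step sizes $\gamma_t\in(0,\Gamma_t)$, $1\le t<T$, for which
\[
p_T(y_{1:T}|\mM^\alpha)>p_T(y_{1:T}|\mM).
\]
\end{theorem}

The proof is in Appendix \ref{AppMain}. No observation follows the nudge at time $T$, so this nudge, acting alone, strictly increases the evidence. The evidence is continuous in each $\gamma_t$, so the remaining nudges can be switched on one by one without losing the strict inequality.

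\begin{remark}
The proof does not use condition ii) of Definition \ref{defNudge}, and it uses condition iii) only for $t=T$.
\end{remark}

\subsection{Refinements}

If condition iii) is used at all times, each factor of the evidence can be improved. The non-strict form of this fact is obtained in the course of the proof in \cite{GACM25}.

\begin{proposition}\label{propInc}
Under the hypotheses of Theorem \ref{thmMain}, the step sizes can be selected so that the predictive laws $\xi_t^\alpha$ of $\mM^\alpha$ satisfy $\xi_t^\alpha(g_t)>\xi_t(g_t)$ for all $t=1,\dots,T$.
\end{proposition}

Since we never measure a distance between filters, continuity in total variation can also be relaxed. Recall that $K_t$ is \emph{Feller} if it maps $C_b(\mX)$ into $C_b(\mX)$, and \emph{strong Feller} if it maps $B(\mX)$ into $C_b(\mX)$.

\begin{proposition}\label{propFeller}
Theorem \ref{thmMain} and Proposition \ref{propInc} remain true when Assumption \ref{assModel}.ii) is replaced by either of the following conditions:
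\begin{enumerate}[(a)]
\item the kernels $K_t$ are strong Feller;
\item the kernels $K_t$ are Feller and the maps $\alpha_t(\cdot,\gamma)$ are continuous.
\end{enumerate}
\end{proposition}

Both propositions are proved in Appendix \ref{AppRef}.

\subsection{Gradient ascent nudging transformation}

Let $\mX=\mbR^{d_x}$. The principal scheme in \cite{GACM25} is the gradient step
\begin{equation}\label{eqGrad}
\alpha_t(x,\gamma)=x+\gamma\nabla\log g_t(x).
\end{equation}
For this scheme we can extend \cite[Corollary 3.4]{GACM25} to Feller kernels.

\begin{corollary}\label{corGrad}
For each $t$, suppose that $K_t$ is Feller, that $g_t$ is positive, bounded and differentiable, that $\nabla\log g_t$ is Lipschitz with constant $L_t>0$, and that $\xi_t(\{\nabla\log g_t\ne0\})>0$. Then the conclusions of Theorem \ref{thmMain} and Proposition \ref{propInc} hold for the maps \eqref{eqGrad}, with $\Gamma_t=2/L_t$.
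\end{corollary}

\begin{proof}
A function $f$ with $L$-Lipschitz gradient satisfies $f(x+h)\ge f(x)+\langle\nabla f(x),h\rangle-\frac L2\|h\|^2$ \cite[Lemma 1.2.3]{N04}. As in \cite{GACM25}, we apply this to $f=\log g_t$ and get
\[
\log g_t(\alpha_t(x,\gamma))\ge\log g_t(x)+\gamma\left(1-\frac{\gamma L_t}{2}\right)\|\nabla\log g_t(x)\|^2,
\]
which gives conditions ii) and iii) of Definition \ref{defNudge}. The map \eqref{eqGrad} is continuous in both arguments and is the identity at $\gamma=0$, so Proposition \ref{propFeller}(b) applies.
\end{proof}

\begin{remark}
Suppose that $X_t=F_t(X_{t-1},U_t)$, where $X_0,U_1,U_2,\dots$ are independent and $F_t$ is measurable, and continuous in its first argument. Then $K_tf(x)=\mathbb{E}[f(F_t(x,U_t))]$, and $K_t$ is Feller by dominated convergence. This includes deterministic dynamics and Gaussian noise with a singular covariance, for which Assumption \ref{assModel}.ii) can fail.
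\end{remark}

\subsection{A linear and Gaussian example}\label{ssExample}

One might hope to prove Theorem \ref{thmMain} by showing that every small nudge is beneficial. This is false even for the scalar model
\[
X_0=0,\qquad X_t=4X_{t-1}+U_t,\qquad Y_t=X_t+V_t,
\]
with independent $\mN(0,1)$ noises, which satisfies Assumption \ref{assModel}. Take $T=2$, $y_1=0$, $y_2=10$ and the maps \eqref{eqGrad}, for which Definition \ref{defNudge} holds with $\Gamma_t=2$. The calculation in Appendix \ref{AppEx} gives
\begin{equation}\label{eqExample}
\log\frac{p_2(y_{1:2}|\mM^\alpha)}{p_2(y_{1:2}|\mM)}=-\frac{31}{10}\gamma_1+\frac{19}{10}\gamma_2+O(\gamma_1^2+\gamma_2^2).
\end{equation}
The first nudge is harmful, and the evidence falls whenever $\gamma_1=\gamma_2$ is positive and small enough.

\section{Conclusions}\label{sConclusions}

We have derived the evidence inequality of \cite{GACM25} from two facts: the last nudge, acting alone, gives a strict gain, and the evidence is continuous in each step size. The argument needs no auxiliary model and no perturbation bound for the filter, and for this reason it applies to a larger class of kernels.

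Like the original theorem, the result concerns a fixed, finite data set, and the step size at time $t$ may depend on later observations. It does not supply a rule for tuning the step sizes online.

\appendix

\section{Proof of Theorem \ref{thmMain}}\label{AppMain}

Write $Z_T(\gamma_{1:T}):=p_T(y_{1:T}|\mM^\alpha)$, where each $\gamma_t$ ranges over $[0,\Gamma_t)$. By \eqref{eqFK} applied to $\mM^\alpha$,
\[
Z_T(\gamma_{1:T})=\pi_0(Q_1^\alpha\cdots Q_T^\alpha\one),\qquad Q_t^\alpha f:=K_t^\alpha(g_tf).
\]
The operator $Q_t^\alpha$ involves only the step size $\gamma_t$, and it equals $Q_t$ when $\gamma_t=0$.

\medskip\noindent
\emph{Step 1: $Z_T$ is continuous in each $\gamma_t$ when the others are held fixed.}
Writing out the $t$-th factor by means of \eqref{eqKernel}, we have
\begin{equation}\label{eqFB}
Z_T(\gamma_{1:T})=\int(g_t\beta_t)\big(\alpha_t(x,\gamma_t)\big)\,\nu_t(\sd x),
\end{equation}
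where
\[
\nu_t(f):=\pi_0(Q_1^\alpha\cdots Q_{t-1}^\alpha K_tf)\qquad\text{and}\qquad\beta_t:=Q_{t+1}^\alpha\cdots Q_T^\alpha\one.
\]
Neither $\nu_t$ nor $\beta_t$ depends on $\gamma_t$. The likelihoods are bounded, so $\nu_t$ is a finite measure and $\beta_t$ is bounded. Moreover, $\beta_t$ is continuous. Indeed, $\beta_T=\one$, while for $t<T$ we have $\beta_t=K_{t+1}h$ with $h:=(g_{t+1}\beta_{t+1})\circ\alpha_{t+1}(\cdot,\gamma_{t+1})\in B(\mX)$, so that
\[
|\beta_t(x')-\beta_t(x)|\le\|h\|_\infty\,\|K_{t+1}(x',\cdot)-K_{t+1}(x,\cdot)\|_{TV}\to0\qquad\text{as }x'\to x.
\]
Hence the integrand in \eqref{eqFB} is continuous in $\gamma_t$ and bounded by $\|g_t\beta_t\|_\infty$, and dominated convergence gives the claim.

\medskip\noindent
\emph{Step 2: choice of the step sizes.}
Start with $\gamma_1=\dots=\gamma_{T-1}=0$ and the given $\gamma_T$. Then $\nu_T=p_{T-1}\xi_T$ by \eqref{eqFilter} and \eqref{eqFK}, so \eqref{eqFB} with $t=T$ and Definition \ref{defNudge}.iii) yield
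\begin{equation}\label{eqLast}
Z_T(0,\dots,0,\gamma_T)=p_T+p_{T-1}\,\Delta_{g_T}(\gamma_T)>p_T.
\end{equation}
For $t=T-1,\dots,1$ in turn, Step 1 lets us raise $\gamma_t$ from $0$ to a value in $(0,\Gamma_t)$ so small that $Z_T>p_T$ still holds. After these $T-1$ changes every step size is positive. \qed

\section{Proofs of the refinements}\label{AppRef}

\begin{proof}[Proof of Proposition \ref{propInc}]
Let $Z_s$ be the evidence of $\mM^\alpha$ at time $s$, with $Z_0:=1$, and put $D_s:=Z_s-\xi_s(g_s)Z_{s-1}$ for $1\le s\le T$. By Step 1, applied at each horizon, $D_s$ is continuous in each step size separately. By \eqref{eqLast} at horizon $t$,
\[
D_t=p_{t-1}\,\Delta_{g_t}(\gamma_t)>0\qquad\text{if }\gamma_1=\dots=\gamma_{t-1}=0\text{ and }\gamma_t\in(0,\Gamma_t).
\]
Start again from $(0,\dots,0,\gamma_T)$, where $D_T>0$. For $t=T-1,\dots,1$, raise $\gamma_t$ to a value in $(0,\Gamma_t)$ so small that $D_{t+1},\dots,D_T$ stay positive. The display shows that $D_t$ then becomes positive too. At the end $Z_s>\xi_s(g_s)Z_{s-1}$ for all $s$. Hence every $Z_s$ is positive, and $\xi_s^\alpha(g_s)=Z_s/Z_{s-1}>\xi_s(g_s)$.
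\end{proof}

\begin{proof}[Proof of Proposition \ref{propFeller}]
Assumption \ref{assModel}.ii) served only to show that $\beta_t=K_{t+1}h$ is continuous in Step 1. Under (a) this holds because $h\in B(\mX)$. Under (b) it follows by backward induction from $\beta_T=\one$: if $\beta_{t+1}\in C_b(\mX)$, then $h\in C_b(\mX)$, and so $\beta_t\in C_b(\mX)$.
\end{proof}

\section{Calculation for the linear and Gaussian example}\label{AppEx}

Constant factors cancel in \eqref{eqExample}, so we take $g_t(x)=\exp\{-(y_t-x)^2/2\}$. The map \eqref{eqGrad} multiplies the residual $y_t-x$ by $1-\gamma_t$. Let $\gamma_t<1$, put $v_t:=(1-\gamma_t)^2$, and recall that
\[
\mathbb{E}\big[e^{-W^2/2}\big]=(1+s)^{-1/2}\exp\left\{-\frac{m^2}{2(1+s)}\right\}\qquad\text{for }W\sim\mN(m,s).
\]
Since $y_1=0$, we have $\xi_1^\alpha=\mN(0,v_1)$, $\xi_1^\alpha(g_1)=(1+v_1)^{-1/2}$ and $\pi_1^\alpha=\mN(0,P)$ with $P:=v_1/(1+v_1)$. Under $\xi_2^\alpha$ the residual $y_2-x$ has law $\mN\big(10(1-\gamma_2),\,v_2(1+16P)\big)$. Therefore
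\[
\log Z_2=-\frac12\log(1+v_1)-\frac12\log(v_2S)-\frac{50}{S},\qquad S:=\frac1{v_2}+1+\frac{16v_1}{1+v_1}.
\]
At $v_1=v_2=1$ we have $S=10$, $\partial S/\partial v_1=4$ and $\partial S/\partial v_2=-1$, while the derivative of $-\frac12\log S-50/S$ with respect to $S$ is $9/20$. At that point, then,
\[
\frac{\partial\log Z_2}{\partial v_1}=-\frac14+\frac95=\frac{31}{20},\qquad
\frac{\partial\log Z_2}{\partial v_2}=-\frac12-\frac9{20}=-\frac{19}{20}.
\]
Substituting $v_t-1=-2\gamma_t+\gamma_t^2$ in the Taylor expansion gives \eqref{eqExample}.

\begin{thebibliography}{99}

\bibitem{CMR05}
O.~Capp\'e, E.~Moulines and T.~Ryd\'en.
\emph{Inference in Hidden Markov Models}. Springer, 2005.

\bibitem{DM04}
P.~Del Moral.
\emph{Feynman--Kac Formulae: Genealogical and Interacting Particle Systems with Applications}. Springer, 2004.

\bibitem{ADH10}
C.~Andrieu, A.~Doucet and R.~Holenstein.
Particle Markov chain Monte Carlo methods.
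\emph{Journal of the Royal Statistical Society B} 72, 269--342, 2010.

\bibitem{BADJ20}
A.~Boustati, \"O.~D.~Akyildiz, T.~Damoulas and A.~M.~Johansen.
Generalised Bayesian filtering via sequential Monte Carlo.
\emph{Advances in Neural Information Processing Systems} 33, 2020.

\bibitem{RC15}
S.~Reich and C.~Cotter.
\emph{Probabilistic Forecasting and Bayesian Data Assimilation}. Cambridge University Press, 2015.

\bibitem{AM20}
\"O.~D.~Akyildiz and J.~M\'iguez.
Nudging the particle filter.
\emph{Statistics and Computing} 30, 305--330, 2020.

\bibitem{GACM25}
F.~Gonz\'alez, \"O.~D.~Akyildiz, D.~Crisan and J.~M\'iguez.
Nudging state-space models for Bayesian filtering under misspecified dynamics.
\emph{Statistics and Computing} 35, 112, 2025. arXiv:2411.00218.

\bibitem{GACM26}
F.~Gonz\'alez, \"O.~D.~Akyildiz, D.~Crisan and J.~M\'iguez.
An operator-theoretic analysis of nonlinear filtering under model misspecification.
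arXiv:2607.11378, 2026.

\bibitem{DG26}
P.~Del Moral and M.~Gerber.
A perturbation theory for Feynman--Kac models and their particle interpretations.
arXiv:2610.21587, 2026.

\bibitem{BPSW70}
L.~E.~Baum, T.~Petrie, G.~Soules and N.~Weiss.
A maximization technique occurring in the statistical analysis of probabilistic functions of Markov chains.
\emph{Annals of Mathematical Statistics} 41, 164--171, 1970.

\bibitem{N04}
Y.~Nesterov.
\emph{Introductory Lectures on Convex Optimization: A Basic Course}. Kluwer, 2004.

\end{thebibliography}

\end{document}
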